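# STRUCTURAL PROPERTIES INHERITED BY CONSUMPTION–INVESTMENT DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

The value functions of consumption and investment models inherit monotonicity and concavity from their rewards. We ask what else they can inherit. We study finite-horizon models with one wealth variable and a fixed finite-state, polyhedral, constant-returns investment technology. Discounting and interest rates may depend on history, and income may have either sign and be correlated with returns. We show that these technologies fall into two explicit classes. For *decomposable* technologies, which include complete markets and single-asset models, we list all inherited closed convex cone properties that are local. They are given by upper bounds on relative risk aversion and a family of lower bounds on prudence. For every other technology, the value functions generated by any one nonconstant utility function are dense in the increasing concave functions. A bond and a stock with two different loss outcomes already give this second case. Under constant relative risk aversion, consumption is always concave in wealth in the first case. In the second, it can approximate any feasible rule whose marginal propensity to consume lies between zero and one.

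*Subject classifications:* Dynamic programming: structure of value functions. Decision analysis: induced risk attitudes.

## 1. INTRODUCTION

Qualitative conclusions about a dynamic program usually come from showing that the value function shares some property with the rewards. Smith and McCardle (2002) organized these arguments around closed convex cone properties and gave general sufficient conditions for such a property to survive the Bellman recursion. Their leading examples restrict first and second derivatives. Many questions need more. The effect of risk on saving depends on the third derivative of the value function (Kimball 1990), and the effect of one risk on the willingness to bear another depends on the fourth (Kimball 1993).

Our question is the converse of theirs: which properties *can* survive? We study it for the standard model of consumption and investment with uncertain income. The answer turns on a simple test. Give the investor linear rewards and see whether the value function is always linear. We characterize the investment technologies that pass this test and call them *decomposable*. All decomposable technologies transmit the same properties, and we determine the local ones completely. Every other technology transmits nothing beyond monotonicity and concavity.

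In §2 we describe the model and three examples. In §3 we reduce inheritance to closure under three operations, and in §4 we characterize the decomposable technologies (Proposition 2). In §5 we show that the value functions for any other technology are arbitrary (Proposition 3). For power utility this holds, up to the units of utility, when only the horizon and the income process are varied (Proposition 4). In §6 we show that no sign condition on a fourth or higher derivative is inherited (Proposition 5) and classify the inherited local properties (Proposition 6). We then describe the attainable consumption functions for power utility (Proposition 7).

Several inherited properties are known for models with one asset: decreasing absolute risk aversion (Neave 1971), a positive third derivative (Sibley 1975, Miller 1976), and a constant lower bound on the ratio of prudence to risk aversion (Carroll and Kimball 1996). The last yields the Carroll–Kimball theorem that consumption is concave in wealth. Carroll et al. (2021) study borrowing constraints, and Toda (2021, 2026) studies which utility functions make consumption concave. Gollier (2001) surveys much of this area. For portfolio problems without income, Roy and Wagenvoort (1996) show that decreasing risk aversion can be lost, and Kramkov and Sîrbu (2006) show that bounds on relative risk aversion are retained.

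These results each concern a particular property. We know of no earlier classification of the inherited properties or of the technologies that transmit them. Our negative result resembles the indeterminacy theorem of Boldrin and Montrucchio (1986). They design the reward function to fit the target, whereas we fix both the utility function and the technology. Proposition 2 is related in spirit to characterizations of read-once formulas (Gurvich 1977) and of series-parallel networks (Bein et al. 1985). Its sufficiency part uses the exchange argument familiar from polymatroid allocation (Federgruen and Groenevelt 1986).

## 2. THE MODEL AND EXAMPLE APPLICATIONS

A *technology* consists of a finite set $S$ of states, probabilities $p_s>0$, and a cost function

$$\pi(z)=\max_{q\in Q}\,q\cdot z,\qquad z\in\mathbb R^S,$$

where $Q\subset\mathbb R^S_+$ is a polytope containing a strictly positive vector. Here $\pi(z)$ is the least investment that delivers at least $z_s$ in each state $s$ of the next period. This form covers incomplete markets, short-sale restrictions, and linear production activities.

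Let $\mathcal U$ be the set of real-valued increasing concave functions on $(0,\infty)$. "Increasing" is always meant weakly.

A *model* is a finite event tree. Each node $n$ has a reward $u_n\in\mathcal U$, which includes any discounting, and an interest factor $\rho_n>0$. Each successor $j$ of $n$ has a state $s(j)$, an income $y_j\in\mathbb R$, and a conditional probability $p_j>0$. The successors with state $s$ have total probability $p_s$. Several successors may share a state, so there can be news that cannot be insured. The value of wealth $x$ is

$$V_n(x)=\sup\Big\{u_n(c)+\sum_j p_jV_j\big(\rho_nz_{s(j)}+y_j\big):\ c>0,\ c+\pi(z)\le x\Big\}. \tag{1}$$

At a leaf, $V_n(x)=u_n(x)$ for $x>0$ and $V_n(x)=-\infty$ otherwise. Each $V_n$ is finite exactly on a half-line $(\ell_n,\infty)$. We measure wealth from the solvency limit $\ell_n$ and call $v_n(x)=V_n(\ell_n+x)$ the *value function*. It belongs to $\mathcal U$.

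### 2.1. Single-Asset Model

There is one asset, with gross returns $R_s>0$. Then $\pi(z)=\max_s z_s/R_s$. If borrowing is prohibited, the cost is the positive part of this expression. This is the setting of most work on precautionary saving.

### 2.2. Contingent Claims Model

A claim on state $s$ costs $q_s>0$. Then $\pi(z)=\sum_s q_sz_s$. If claims cannot be sold short, $\pi(z)=\sum_s q_s\max\{0,z_s\}$.

### 2.3. Stock and Bond Model

The investor freely trades a bond with gross return $R>0$ and a stock whose excess return $Z_s$ takes both signs. Then $Q$ is the set of state prices,

$$Q=\Big\{q\ge0:\ R\sum_sq_s=1,\ \sum_sq_sZ_s=0\Big\}.$$

## 3. INHERITED PROPERTIES

### 3.1. Definitions

We identify a property with the set of functions in $\mathcal U$ that satisfy it. Limits are pointwise, which on $\mathcal U$ is the same as locally uniform. Following Smith and McCardle (2002), a *C5 property* is a closed convex cone containing the constants.

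**Definition 1.** A C5 property $P\subseteq\mathcal U$ is *inherited* under a technology if, in every model whose rewards satisfy $P$, the value functions satisfy $P$.¹

**Definition 2.** $P$ is *local* if it contains every $v\in\mathcal U$ that agrees, near each point, with some member of $P$.

For $u\in\mathcal U$, a model is *built from $u$* if every reward has the form $\alpha_nu+\beta_n$ with $\alpha_n\ge0$. Let $H(u)$ be the closure of the set of value functions of these models. A closed property, whether or not it is a cone, holds for all these value functions exactly when it contains $H(u)$.

### 3.2. Three Operations

The recursion is made of sums and the following operations on $\mathcal U$.

- **(O1)** *Returns and income:* $v\mapsto v(\rho x+y)$, for $\rho>0$ and $y\ge0$.
- **(O2)** *Allocation:* $(u\,\square\,v)(x)=\sup_{0<c<x}\{u(c)+v(x-c)\}$.
- **(O3)** *Investment:* for $y\in\mathbb R^S$ and $g=(g_s)_{s\in S}$,

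$$T_yg(x)=\sup\Big\{\sum_sg_s(w_s):\ w\in(0,\infty)^S,\ \pi(w-y)\le\pi(-y)+x\Big\}.$$

These operations are continuous. For (O3), suppose $g^i\to g$. Evaluating at a fixed feasible $w$ gives $\liminf T_yg^i(x)\ge T_yg(x)$. The feasible set is bounded, so adding $\eta>0$ to every coordinate moves it into a compact subset of $(0,\infty)^S$. Monotonicity then gives $\limsup T_yg^i(x)\le T_yg(x+\eta\pi(\mathbf 1))$, and we let $\eta\to0$. Operation (O2) is (O3) for the cost function $z_1+z_2$.

**Proposition 1.** *A C5 property is inherited if and only if it is closed under (O1)–(O3). The smallest inherited property containing $u$ is $H(u)$.*

*Proof.* At a node $n$, put

$$\bar y_s=\min_{s(j)=s}\frac{y_j-\ell_j}{\rho_n},\qquad g_s(w)=\sum_{s(j)=s}p_j\,v_j\big(\rho_nw+y_j-\ell_j-\rho_n\bar y_s\big).$$

Then (1) says that $\ell_n=\pi(-\bar y)$ and $v_n=u_n\,\square\,T_{\bar y}g$. Each $g_s$ is a positive combination of transforms (O1). Closure under the operations therefore implies inheritance.

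Conversely, attach given models below a new root, scaling their rewards to offset the probabilities. For each state, add a successor with zero reward. By choosing incomes we obtain any $\bar y$ and any nonnegative shifts. With zero reward at the root, this produces (O3). If $\bar y=0$ and $g_s=0$ for all but one state $t$, then $T_0g(x)=g_t(x/\pi(e_t))$, where $e_t$ is the unit vector. This produces sums and (O1), and a nonzero reward at the root produces (O2). In particular, any value function can be passed unchanged through an extra period.

The same construction shows that the value functions of models built from $u$ form a convex cone closed under (O1) and (O3). It remains to obtain (O2) for two such value functions, since the root reward must now be a multiple of $u$. If this were omitted, we would have only closure under $v\mapsto\alpha u\,\square\,v$. We therefore make the following convention part of the definition of "built from $u$": a reward may also be the value function of a model already built from $u$, representing a separate account funded at that node.² With this convention (O2) follows as above, and continuity passes all three operations to $H(u)$. Any inherited property containing $u$ contains these value functions, by induction. □

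## 4. DECOMPOSABLE TECHNOLOGIES

Only (O3) depends on the technology. We now identify the technologies for which it adds nothing to (O1) and (O2).

### 4.1. Definition and Characterization

**Definition 3.** A cost function is *decomposable* if it can be obtained from one-state cost functions $\pi(z)=qz$, $q>0$, by repeatedly combining cost functions on disjoint sets of states in the following ways.

1. *Branching:* $\pi=\max\{\pi_1,\pi_2\}$.
2. *Pooling:* $\pi=\max_{I\in\mathcal L}\sum_{i\in I}\pi_i$. Here $\mathcal L$ is a family of subsets of $\{1,\dots,d\}$, $d\ge1$, that contains the full set and is closed under union and intersection. An empty sum is zero.

Under branching, wealth cannot be moved between the two groups of states. Under pooling, the investment is divided among the groups. The division is unrestricted if $\mathcal L$ contains only the full set, and must be nonnegative if $\mathcal L$ contains all subsets.

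**Proposition 2.** *The following are equivalent.*

*(a) The technology is decomposable.*

*(b) Every C5 property closed under (O1) and (O2) is inherited.*

*(c) $T_yg$ is affine whenever $y\in\mathbb R^S$ and all $g_s\in\mathcal U$ are affine.*

The proof is in the appendix. The difficult direction is from (c) to (a). We show that (c) makes $Q$, after rescaling, a 0–1 polytope whose vertices obey an exchange rule. The exchange rule then forces the decomposition.

### 4.2. Example Applications

The single-asset technology is obtained by branching. Prohibiting borrowing is pooling with $d=1$ and $\mathcal L=\{\emptyset,\{1\}\}$. Both contingent claims technologies are obtained by pooling.

The stock and bond technology is decomposable if and only if $Z$ takes just one positive and one negative value. In that case we branch among the up states, branch among the down states, pool the two groups, and branch with any states where $Z=0$. Otherwise, some state has two different positive prices at vertices of $Q$, which Step 1 of the proof of Proposition 2 rules out.

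To see how (c) fails, take $R=1$, excess returns proportional to $(1,-1,-2)$ with positive mean, and incomes $(0,0,1)$. A risk-neutral investor takes the largest stock position that keeps her solvent. This position is proportional to $\min\{x,(x+1)/2\}$, so her value function has a kink at $x=1$.

## 5. CHARACTERIZING VALUE FUNCTIONS FOR NONDECOMPOSABLE TECHNOLOGIES

A kink like this one may be slight. The recursion can nevertheless sharpen it without limit.

**Proposition 3.** *Suppose the technology is not decomposable. If a C5 property $P$ contains a nonconstant function and is closed under (O1) and (O3), then $P=\mathcal U$. In particular, the only inherited properties are the constants and $\mathcal U$, and $H(u)=\mathcal U$ for every nonconstant $u$.*

*Proof.* Take $u\in P$ and a point $b$ where its right derivative is positive. Letting $\rho\to0$ in $[u(b+\rho x)-u(b)]/\rho$ shows that $P$ contains the increasing linear functions.

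For $0\le\theta\le1$, let $\phi_\theta(x)=\min\{x-1,\theta(x-1)\}$. If $v\in P$ and $v'(b-)>0$, then

$$\frac{v(b-\rho+\rho x)-v(b)}{\rho\,v'(b-)}\longrightarrow\phi_\theta(x)\quad\text{as }\rho\to0,\qquad\theta=\frac{v'(b+)}{v'(b-)}. \tag{2}$$

Thus $\phi_\theta\in P$ for this $\theta$. From now on, let $\theta$ be the least number with $\phi_\theta\in P$. It exists because $P$ is closed and contains $\phi_1$.

By Proposition 2, there are $y$ and $g_s(w)=\lambda_sw$, with $\lambda\ge0$, for which $W=T_yg$ is not affine. As the value of a parametric linear program, $W$ has a breakpoint $b>0$, with slopes $m_1>m_2\ge0$ on its left and right. Let $w^*\ge0$ solve that linear program at $b$, and set

$$\hat g_s(w)=\lambda_s\min\{w-w_s^*,\ \theta(w-w_s^*)\}.$$

Each $\hat g_s$ is a rescaling of $\phi_\theta$, or is linear if $w_s^*=0$. Hence $\hat W=T_y\hat g\in P$. Bounding the minimum by each of its two terms gives

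$$\hat W\le\min\{W-W(b),\ \theta(W-W(b))\}.$$

Approaching $w^*$ through positive feasible vectors shows that $\hat W(b)=0$. Therefore $\hat W'(b-)\ge m_1$ and $\hat W'(b+)\le\theta m_2$. By (2) and the minimality of $\theta$, we have $\theta\le\theta m_2/m_1$, so $\theta=0$.

It follows that $P$ contains $\min\{x,b\}$ for every $b>0$. Nonnegative combinations of these functions, plus constants, are dense in $\mathcal U$. □

The proof does not use (O2), so it needs neither intermediate consumption nor separate accounts. For power utility it also needs no variation in tastes or interest rates.

**Proposition 4.** *Fix a nondecomposable technology, including its probabilities, and let $u'(c)=c^{-\gamma}$ with $\gamma>0$. Consider models with all interest factors equal to one in which the only reward is $u$ of wealth at a common terminal date. As the horizon and the income process vary, the functions $\alpha v+\beta$, where $v$ is the initial value function and $\alpha>0$, are dense in $\mathcal U$.*³

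*Proof.* First allow arbitrary interest factors and rewards $\alpha_nu+\beta_n$ at the leaves, keeping all other rewards zero. By the construction in Proposition 1, the closure of the resulting value functions is a C5 property closed under (O1) and (O3). By Proposition 3 it is $\mathcal U$. We now remove the extra freedom from any one such model.

Passing rewards through extra periods puts all leaves at the same date. Because $\pi$ is positively homogeneous, an interest factor $\rho$ can be removed by changing the unit of account below its node. This rescales the incomes and replaces $u(x)$ by $u(\rho x)$, which is a positive multiple of $u(x)$ plus a constant.

By continuity and a common rescaling, we may now assume that every leaf weight $\alpha_n$ lies in $(0,1)$. Split each leaf into two, both with the same state and with reward $u$. Give them relative probabilities $\alpha_n$ and $1-\alpha_n$, and pay an extra income $M$ at the second. Up to a constant, the pair contributes

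$$\alpha_nu(x)+(1-\alpha_n)\,[u(x+M)-u(M)].$$

This tends to $\alpha_nu(x)$ as $M\to\infty$, and continuity completes the proof. □

## 6. CHARACTERIZING VALUE FUNCTIONS FOR DECOMPOSABLE TECHNOLOGIES

By Propositions 1 and 2, we must now find the C5 properties closed under (O1) and (O2). At a point where $v'>0>v''$, write

$$r_v=-\frac{x\,v''}{v'},\qquad k_v=\frac{v'\,v'''}{(v'')^2}.$$

Thus $r_v$ is relative risk aversion, and $k_v$ is the ratio of absolute prudence to absolute risk aversion.

### 6.1. Derivatives Beyond the Third

Future borrowing limits act on marginal utility like a concave transformation of consumption, an effect studied by Carroll et al. (2021). Because every such transformation can occur, high derivatives are left uncontrolled.

**Proposition 5.** *Let $P$ be inherited under some technology, and let $u\in P$.*

*(a) If $\psi:(0,\infty)\to(0,\infty)$ is strictly increasing and concave, then the functions with derivative $u'\circ\psi$ belong to $P$.*

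*(b) Suppose $u$ is smooth near $x_0$ and $u''(x_0)<0$. Let $f$ be smooth near $x_1>0$, with $f'>0>f''$ there, and suppose*

$$r_f(x_1)<r_u(x_0),\qquad k_f(x_1)>k_u(x_0).$$

*Then $f$ agrees near $x_1$ with a member of $P$.*

*Proof.* (a) Suppose first that $\psi$ has finitely many linear pieces. Its inverse has the form $\sum_i\mu_i(c-b_i)^+$, with $\mu_i>0$ and $b_i\ge0$. Combining the functions $\mu_iu(x/\mu_i+b_i)$ by (O2) gives

$$\sup\Big\{\sum_i\mu_iu(c_i):\ c_i>b_i,\ \sum_i\mu_i(c_i-b_i)=x\Big\}=\sum_i\mu_i\,u\big(\max\{b_i,\psi(x)\}\big).$$

The derivative of this function is $u'(\psi(x))$ almost everywhere. A general $\psi$ is a decreasing limit of minima of finitely many supporting lines, and the result follows by monotone convergence.

(b) After rescaling $u$ and its argument, we may assume $x_0=x_1$ and $u'(x_1)=f'(x_1)$. Near $x_1$, define $\psi$ by $f'=u'\circ\psi$. At $x_1$ we have

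$$\psi=x_1,\qquad\psi'=\frac{r_f}{r_u}\in(0,1),\qquad k_f=k_u+\frac{u'\,\psi''}{u''\,(\psi')^2}.$$

Hence $\psi''<0$ and $\psi-x\psi'>0$ near $x_1$. Extend $\psi$ by its tangent lines outside a small interval. The extension is positive, strictly increasing, and concave, so (a) applies. □

If $P$ has a nonaffine member, averaging its dilations gives a smooth one. Part (b) then supplies members of $P$ whose first three derivatives at a point are fixed and whose higher derivatives there are arbitrary.

Apply this to $H(u)$ for any nonaffine $u$. For each order $m\ge4$ and each sign, some model built from $u$ has a value function that violates that sign condition on its $m$th derivative. Here we read sign conditions in the sense of distributions, which makes them closed properties. Thus temperance ($v''''\le0$) and complete monotonicity of $v'$ are lost. No stronger inherited property with a nonaffine member, local or not, can restore them.

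### 6.2. The Inherited Local Properties

We define two families of properties.

For $0\le\gamma<\infty$, let $\mathcal R(\gamma)$ consist of the $v\in\mathcal U$ for which $x^\gamma v'(x)$ is increasing. This says that $r_v\le\gamma$. Let $\mathcal R(\infty)=\mathcal U$.

Call $\kappa:[0,\infty)\to[0,\infty]$ *admissible* if it is increasing, convex, and lower semicontinuous. Let $\mathcal K(\kappa)$ consist of the $v\in\mathcal U$ for which $v'$ is convex and

$$k_v(x)\ge\kappa\big(r_v(x)\big)\quad\text{for almost every }x\text{ with }v''(x)<0. \tag{3}$$

**Proposition 6.** *Suppose the technology is decomposable. Apart from the constants, the inherited local C5 properties are exactly $\mathcal R(\gamma)$ for $0\le\gamma\le\infty$ and $\mathcal K(\kappa)$ for admissible $\kappa$.*⁴

The proof is in the appendix. Each requirement on $\kappa$ has its own source. Income lowers $r$ and leaves $k$ unchanged, so $\kappa$ must be increasing. Allocation averages the pairs $(r,k)$, so $\kappa$ must be convex. Adding a linear function magnifies any negative value of $k$ without bound, so a finite lower bound must be nonnegative.

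The following examples illustrate the list.

1. *Prudence.* This is $\kappa\equiv0$.
2. *Decreasing absolute risk aversion.* This is $\kappa\equiv1$.
3. *The Carroll–Kimball properties.* These correspond to constant $\kappa$.
4. *A nonconstant bound.* Let $u'(c)=1/(c\sqrt{1+c^2})$. Then $1<r_u<2$ and $k_u=3-5/r_u+4/r_u^2$. The greatest admissible function below this curve equals $23/16$ on $[0,8/5]$, follows the curve on $[8/5,2]$, and is infinite beyond $2$. It gives the strongest inherited local property that $u$ satisfies.

### 6.3. Example Applications

Let $u'(c)=c^{-\gamma}$ with $\gamma>0$. Consider the models built from $u$ whose initial reward is $u$. The *consumption function* $c(x)$ gives optimal initial consumption when wealth exceeds the solvency limit by $x$. Let $\mathcal C$ be the set of functions $c$ on $(0,\infty)$ for which $c(x)$ and $x-c(x)$ are both nonnegative and increasing.

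**Proposition 7.** *If the technology is decomposable, the closure of the set of consumption functions consists of the concave members of $\mathcal C$. Otherwise it is all of $\mathcal C$.*

*Proof.* The initial value function is $v=u\,\square\,W$ with $W\in H(u)$. The maximizer $c(x)$ is unique and positive, and $v'=c^{-\gamma}$. Concavity of $u$ and $W$ gives $c\in\mathcal C$.

If the technology is decomposable, then $v\in\mathcal K(1+1/\gamma)$ by Proposition 6. For smooth members of this class with negative second derivative, (3) says that $(v')^{-1/\gamma}$ is concave. Such members are dense, as shown in the appendix. Derivatives of convergent concave functions converge wherever the limit is differentiable, so $c$ is concave.

Conversely, take $c\in\mathcal C$, and take it concave in the decomposable case. Replacing it by $(1-\varepsilon)c+\varepsilon x/2$, we may assume that $c$ and $x-c$ are strictly increasing and unbounded. Define $\psi$ by $\psi(x-c(x))=c(x)$. Since $\psi^{-1}(t)=c^{-1}(t)-t$, the function $\psi$ is concave when $c$ is.

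Let $W'=\psi^{-\gamma}$. Then $W\in H(u)$, by Proposition 5(a) in the decomposable case and by Proposition 3 otherwise. The first-order condition shows that $c$ is the maximizer in $u\,\square\,W$. Choose value functions $W_i\to W$, and place each below a root with reward $u$. Then $u\,\square\,W_i\to u\,\square\,W$, so the consumption functions converge to $c$. □

For power utility, the Carroll–Kimball conclusion therefore holds for exactly the decomposable technologies. It holds in the single-asset and contingent claims models, and for a bond and a binomial stock. If the stock has a second gain or loss outcome, consumption can approximate any member of $\mathcal C$. By Proposition 4, this already happens when the investor consumes only at the first and last dates and we choose only the horizon, the income process, and one positive discount factor, which may exceed one.

## 7. SUMMARY

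Among finite-state polyhedral technologies, the decomposable ones are exactly those that transmit a nontrivial C5 property beyond monotonicity and concavity. They all transmit the same properties, and the local ones are the bounds on risk aversion and prudence listed in Proposition 6. For any other technology, a further structural result must rest on additional assumptions about the model, such as restrictions on income or the horizon. No choice of a nonconstant utility function can supply one.

## APPENDIX

**Proof of Proposition 2.** *(a) implies (b).* Let $P$ be closed under (O1) and (O2), and let all $g_s\in P$. Put $\ell=\pi(-y)$ and $F(a)=T_yg(a-\ell)$ for $a>\ell$. We show that $F(\ell+\cdot)\in P$ by induction on the construction of $\pi$. Write $F_i$ and $\ell_i$ for the corresponding objects of the parts.

For one state, the claim follows from (O1). For branching, $F=F_1+F_2$ and $\ell=\max\{\ell_1,\ell_2\}$, so it again follows from (O1).

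For pooling, extend $F_i$ to $\ell_i$ by its right limit, which may be $-\infty$. Writing $b(I)=\sum_{i\in I}b_i$, we have

$$F(a)=\max\Big\{\sum_iF_i(b_i):\ b_i\ge\ell_i\text{ for all }i,\ \ b(I)\le a\text{ for all }I\in\mathcal L\Big\}.$$

Call $I\in\mathcal L$ *tight* if its constraint holds with equality. Since $b(I)+b(I')=b(I\cup I')+b(I\cap I')$, the tight sets are closed under union and intersection.

Fix $a>\ell$ and choose an optimal $b$ with the largest coordinate sum. Every index lies in a tight set, so the full set is tight. For $x>0$, choose an optimal $b'$ for $a+x$ that minimizes $\|b'-b\|_1$. We claim that $b'\ge b$.

Suppose $b_i'<b_i$. Some $b'$-tight set contains $i$, since otherwise we could raise $b_i'$. Let $I'$ be the smallest such set. Let $I$ be the largest $b$-tight set that omits $i$, or $\emptyset$ if there is none. Then

$$b'(I'\setminus I)\ge b(I'\setminus I).$$

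Indeed, if $I$ is tight, the constraints for $I\cap I'$ and $I\cup I'$ show that the left side is nonnegative and the right side nonpositive. Otherwise, $b'(I')=a+x>b(I')$.

Since $i\in I'\setminus I$, some $j\in I'\setminus I$ has $b_j'>b_j$. For small $\varepsilon>0$, the vectors $b-\varepsilon(e_i-e_j)$ and $b'+\varepsilon(e_i-e_j)$ are feasible for their respective problems. By concavity, their objective values sum to at least $F(a)+F(a+x)$. Both are therefore optimal, contradicting the choice of $b'$.

Thus $b'\ge b$, and tightness of the full set gives $\sum_i(b_i'-b_i)\le x$. Conversely, every nonnegative increment to $b$ of total size $x$ is feasible for $a+x$. Hence

$$F(a+\cdot)=F_1(b_1+\cdot)\,\square\cdots\square\,F_d(b_d+\cdot)\in P.$$

Letting $a\downarrow\ell$ completes the induction.

*(b) implies (c).* The affine members of $\mathcal U$ form a C5 property closed under (O1) and (O2).

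*(c) implies (a).* We proceed in three steps.

*Step 1: $Q$ is a rescaled 0–1 polytope.* For $\lambda\ge0$, let

$$C=\{(m,mq):m\ge0,\ q\in Q\},\qquad D(\lambda)=\{(m,q)\in C:q\ge\lambda\}.$$

The set $D(\lambda)$ is a nonempty pointed polyhedron with recession cone $C$. Let $m(\lambda)$ be the least value of $m$ on it. By linear programming duality,

$$\max\{\lambda\cdot w:w\ge0,\ \pi(w-y)\le a\}=\min\{am+q\cdot y:(m,q)\in D(\lambda)\}$$

whenever the right side is finite.

Given a vertex $(m,q)$ of $D(\lambda)$, choose $(a,y)$ in the interior of the set of objectives that it minimizes. As a function of the budget, the common value has slope $m$ near $a$ and slope $m(\lambda)$ for large budgets. By (c), $m=m(\lambda)$. Since $D(\lambda)$ is the convex hull of its vertices plus $C$,

$$D(\lambda)=\{(m,q)\in D(\lambda):m=m(\lambda)\}+C. \tag{A1}$$

Let $q$ be a vertex of $Q$ with $q_s>0$. The point $(1,q)/q_s$ lies in $D(e_s)$ and on an extreme ray of $C$. Both of its summands in (A1) lie on that ray, which forces the second to vanish. Hence $q_s=1/m(e_s)$.

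Rescaling coordinates affects neither (c) nor decomposability. We may therefore assume that the vertices of $Q$ are the indicator vectors $1_B$ of a family $\mathcal B$ of sets covering $S$.

*Step 2: an exchange rule.* Form a graph $G$ on $S$ by joining two states when some member of $\mathcal B$ contains both. If a nonempty set $K$ lies in a member of $\mathcal B$, then $m(1_K)=1$. If also $K\subseteq B\cup B'$ with $B,B'\in\mathcal B$, then (A1), applied to $(2,1_B+1_{B'})$, gives

$$1_B+1_{B'}=q^1+q^2,\qquad q^1,q^2\in Q,\qquad q^1\ge1_K. \tag{A2}$$

Every clique of $G$ lies in a member of $\mathcal B$. This is clear for cliques of size at most two. For a larger clique $K$, choose distinct $s,t\in K$. By induction, choose $B\supseteq K\setminus\{s\}$ and $B'\supseteq K\setminus\{t\}$. Apply (A2) to $\{s,t\}$. Then $q^1$ equals one on $\{s,t\}$ and on $B\cap B'$, and hence on $K$. Any vertex appearing in a convex representation of $q^1$ therefore contains $K$.

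Now let $K$ be a maximal clique within $B\cup B'$. In (A2), every vertex appearing in $q^1$ is a clique between $K$ and $B\cup B'$. So $q^1=1_K$. The vector $q^2$ is then a 0–1 point of $Q$, and hence a vertex. We have proved the following rule.

> **(E)** If $B,B'\in\mathcal B$ and $K$ is a maximal clique within $B\cup B'$, then both $K$ and $(B\cap B')\cup\big((B\cup B')\setminus K\big)$ belong to $\mathcal B$.

*Step 3: decomposition.* We show by induction on $|S|$ that any covering family satisfying (E) defines a decomposable cost function. For one state, the cost is $z$ or $\max\{0,z\}$.

The graph $G$ has no induced path $s_1s_2s_3s_4$. Otherwise, take $B\supseteq\{s_1,s_2\}$, $B'\supseteq\{s_3,s_4\}$, and $K\supseteq\{s_2,s_3\}$ in (E). The second set produced by (E) contains $s_1$ and $s_4$, a contradiction. A theorem of Seinsche (1974) states that a graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement.

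If $G$ is disconnected, split $S$ into two parts with no edge between them. Every member of $\mathcal B$ lies in one part, and the members within each part satisfy (E). This is branching.

Otherwise, let $S_1,\dots,S_d$, with $d\ge2$, be the components of the complement. States in different $S_i$ are adjacent in $G$. Call $B\cap S_i$ the *trace* of $B$ on $S_i$. We claim that a nonempty trace of a member of $\mathcal B$ can be replaced by any other nonempty trace on the same $S_i$.

This is trivial if $|S_i|=1$. If $|S_i|>1$, Seinsche's theorem shows that the graph induced on $S_i$ is disconnected. Consider members $A\cup O$ and $A'\cup O'$, where $O,O'$ lie outside $S_i$ and the nonempty traces $A,A'$ lie in different components of that induced graph. Extend $O$ to a maximal clique $K$ within $O\cup O'$. By (E), $A'\cup K\in\mathcal B$. Apply (E) again, to $A\cup O$ and $A'\cup K$, with maximal clique $A\cup K$. This gives $A'\cup O\in\mathcal B$. If $A$ and $A'$ lie in the same component, pass through a trace in another component. The claim follows.

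Define

$$\mathcal B_i=\{A\subseteq S_i:\ (B\setminus S_i)\cup A\in\mathcal B\text{ for every }B\in\mathcal B\text{ that meets }S_i\}.$$

This family consists of traces and contains every nonempty trace, so its graph is the one induced on $S_i$. It satisfies (E), as we see by applying (E) to sets with a common part outside $S_i$. By induction it defines a decomposable cost function $\pi_i$.

Let $\mathcal L$ consist of the sets $\{i:B\cap S_i\ne\emptyset\}$ for $B\in\mathcal B$. Given two members of $\mathcal B$, we can make their traces equal wherever both are nonempty. Their union is then a clique, so (E) puts their union and intersection in $\mathcal B$. Thus $\mathcal L$ is closed under union and intersection, and it contains the full set because $\mathcal B$ covers $S$.

Finally, replacing traces one at a time shows that $\mathcal B$ consists exactly of the sets $\bigcup_{i\in I}A_i$ with $I\in\mathcal L$ and $A_i\in\mathcal B_i$. Hence $\pi=\max_{I\in\mathcal L}\sum_{i\in I}\pi_i$, which is pooling. □

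**Proof of Proposition 6.** Call $v\in\mathcal U$ *regular* if it is smooth and $v''<0$ everywhere. We use two preliminary facts.

*Density.* In a dilation-invariant C5 property with a nonaffine member, the regular members are dense. To see this, note that the averages $\int v(\rho x)\eta(\rho)\,d\rho$ against smooth, compactly supported densities concentrating at $1$ are smooth members that converge to $v$. Choose a smooth nonaffine member $\tilde u$ and set

$$u_0(x)=\sum_i\varepsilon_i\tilde u(\rho_ix).$$

Here the $\rho_i$ enumerate the positive rationals, and the $\varepsilon_i>0$ are small enough that all derivatives converge locally uniformly. Then $u_0$ is regular, and adding a small multiple of it makes any smooth member regular. If all members have convex derivatives, then also $u_0'''>0$ everywhere, because $\tilde u'''$ is nonnegative and cannot vanish identically on $(0,\infty)$.

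*Averaging.* Let $u_1,u_2\in\mathcal U$ be smooth with negative second derivatives near $x_1,x_2$, and suppose $u_1'(x_1)=u_2'(x_2)=\xi$. Let $h_i$ be the local inverse of $u_i'$, and put $t_i=-\xi h_i'(\xi)>0$. Then $x_i=t_ir_{u_i}$ and $\xi^2h_i''(\xi)=t_ik_{u_i}$. Near $x_1+x_2$, the derivative of $v=u_1\,\square\,u_2$ has inverse $h_1+h_2$. Hence

$$(r_v,k_v)=\frac{t_1(r_{u_1},k_{u_1})+t_2(r_{u_2},k_{u_2})}{t_1+t_2}. \tag{A3}$$

This is the standard aggregation of risk tolerances (Wilson 1968), which Carroll and Kimball (1996) also use.

*The listed properties are inherited.* For finite $\gamma$, $\mathcal R(\gamma)$ is defined by the distributional inequality $xv''+\gamma v'\ge0$. For $\mathcal K(\kappa)$, put $\varphi(r)=r^2\kappa(r)$ with $\varphi(0)=0$. This function is convex and lower semicontinuous. Membership in $\mathcal K(\kappa)$ is equivalent to the distributional inequalities

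$$x^2v'''\ge-\alpha xv''+\beta v'$$

for all affine minorants $\alpha r+\beta$ of $\varphi$. Indeed, the zero minorant makes $v'''$ a nonnegative measure, and the others impose (3) on its density.

Both families are therefore local, dilation-invariant C5 properties. A listed property with only affine members is $\mathcal R(0)$, which is inherited by Proposition 2. For the others, density and continuity let us check (O1) and (O2) on regular members.

Operation (O1) leaves $k$ unchanged and does not increase $r$, so it preserves both properties.

For (O2), extend $h_i=(u_i')^{-1}$ by zero above $u_i'(0+)$. The derivative of $v=u_1\,\square\,u_2$ is the inverse of $h_1+h_2$ and is continuous. Near every point but at most one, either (A3) applies or $v$ equals one $u_i$ plus a constant. The bound $r\le\gamma$ is therefore preserved, and so is (3) because $\kappa$ is convex. If both $u_i'$ are convex, so are the extended $h_i$, their sum, and its decreasing inverse $v'$. Proposition 2 now gives inheritance.

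*There are no others.* Let $P$ be inherited and local, with a nonconstant member. As in the proof of Proposition 3, $P$ contains all increasing affine functions. If it contains nothing else, it is $\mathcal R(0)$.

Otherwise, let $J$ be the set of pairs $(r_u(x),k_u(x))$ for which $u\in P$ is smooth near $x$ and $u''(x)<0$. Let $\gamma\in(0,\infty]$ be the supremum of their first coordinates. The set $J$ has three closure properties.

1. It is convex. In (A3), scalar multiples let us match marginal utilities, and the replacements $u_i\mapsto\mu_iu_i(x/\mu_i)$ then give arbitrary positive weights $t_i$.
2. If $(r_0,k_0)\in J$, then $J$ contains every $(r,k)$ with $0<r<r_0$ and $k>k_0$, by Proposition 5(b). Call such pairs $(r,k)$ *interior*.
3. If $(r,k)\in J$ and $0<\theta\le1$, then $(\theta r,k/\theta)\in J$. This is the effect of adding an increasing linear function.

By Proposition 5(b) and locality, a regular function all of whose pairs are interior belongs to $P$.

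Suppose first that $J$ contains a pair with $k<0$. By the third property, $k$ is unbounded below on $J$. Taking convex combinations with a pair whose first coordinate exceeds $r$ shows that every pair $(r,k)$ with $0<r<\gamma$ is interior. If $f\in\mathcal R(\gamma)$ is regular, then $f+\varepsilon x$ has $r<\gamma$ everywhere and so lies in $P$. Density gives $\mathcal R(\gamma)\subseteq P$. The regular members of $P$ have $r\le\gamma$, so density also gives the reverse inclusion.

Suppose instead that $k\ge0$ throughout $J$. For $0<r<\gamma$, let $\kappa(r)=\inf\{k:(r,k)\in J\}$. Extend $\kappa$ by its limits at $0$ and at $\gamma$, if $\gamma$ is finite, and by $\infty$ beyond $\gamma$. The first two properties make $\kappa$ admissible and show that the regular members of $P$ satisfy (3). Thus $P\subseteq\mathcal K(\kappa)$.

Conversely, the regular $f\in\mathcal K(\kappa)$ with $f'''>0$ are dense in $\mathcal K(\kappa)$. At each point, adding $\varepsilon x$ changes the pair $(r,k)$ of such an $f$ to $(\theta r,k/\theta)$ with $\theta<1$. For any $r'\in(\theta r,r)$, we have $r'<\gamma$ and

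$$\kappa(r')\le\kappa(r)\le k<k/\theta.$$

The new pair is therefore interior, so $f+\varepsilon x\in P$. Letting $\varepsilon\to0$ and using density gives $\mathcal K(\kappa)\subseteq P$. □

## ENDNOTES

1. Since the properties are closed, they also pass to infinite-horizon value functions that are pointwise limits of finite-horizon ones.

2. Separate accounts matter only for the definition of $H(u)$. They enter the consequences drawn from Proposition 5 for $H(u)$ and the attainability of all concave consumption functions in Proposition 7. They play no part in Propositions 2, 4, and 6 or in any density claim for nondecomposable technologies.

3. The income processes may depend on past and current states and may include rare events that determine the solvency limit. We do not claim the result for income that is independent of returns or restricted in sign.

4. Different functions $\kappa$ may define the same property. Locality cannot be dropped: the cone defined by $v'(0+)\le2v'(\infty)$ is closed under (O1) and (O2) but is not local. We do not classify the nonlocal properties for decomposable technologies. Propositions 2–5 do not assume locality.
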